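# Optimal Bicriteria Maximization of General Submodular Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feldman and Kuhnle showed that a non-negative submodular function can be maximized over a down-closed convex set up to a factor of $1/2-\varepsilon$, provided that the constraint may be violated by a factor of $O(1/\varepsilon)$. We determine the optimal trade-off for this problem. For every infeasibility ratio $\beta\ge1$, we characterize the best approximation ratio $\chi(\beta)$ by a variational formula, approach it in polynomial time, and prove a matching query lower bound. In particular, $O(1/\varepsilon)$ can be replaced by an absolute constant $\beta^*$, and by no smaller one. We also give an explicit $(1/2-\varepsilon,\,1.52)$-bicriteria algorithm, and conclude that $1.5\le\beta^*\le1.52$.

**Keywords:** submodular function, bicriteria optimization, down-closed convex set, double greedy, query complexity

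## 1 Introduction

Let $\mathcal N$ be a ground set of $n$ elements. A function $f\colon2^{\mathcal N}\to\mathbb R_{\ge0}$ is *submodular* if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B\subseteq\mathcal N$. We access $f$ through a value oracle and do not assume that it is monotone. Its *multilinear extension* $F(y)$ is the expected value of a random set containing each element $i$ independently with probability $y_i$.

The constraint is a compact convex set $\mathcal P\subseteq[0,1]^{\mathcal N}$. It is down-closed and *solvable*, meaning that linear functions can be optimized over it efficiently. Let $\mathrm{opt}=\max_{\mathcal P}F$. An *$(\alpha,\beta)$-bicriteria algorithm* returns $y\in[0,1]^{\mathcal N}$ with $y/\beta\in\mathcal P$ and $\mathbb E[F(y)]\ge\alpha\cdot\mathrm{opt}$. We call $\alpha$ the approximation ratio and $\beta$ the infeasibility ratio. Two lines of earlier work are relevant.

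- **Bicriteria optimization.** No infeasibility ratio allows $\alpha>1/2$ [FMV11]. Crawford [C23] obtained $(1/2-\varepsilon,O(\varepsilon^{-2}))$ for knapsack constraints. Feldman and Kuhnle [FK25, Theorem 5.6] obtained $(1/2-\varepsilon,O(\varepsilon^{-1}))$ for all down-closed solvable sets, and showed that approaching $1/2$ requires $\beta\ge2\ln2\approx1.386$. Liu and Zhang [LZ26] matched this guarantee for knapsack constraints using linearly many queries.

- **Single-criterion optimization.** For $\beta=1$, the ratio $0.401$ of [BF24] was improved to $4/9$ by Aggarwal and Lu [AL26], and to $2\sqrt3-3$ by Aggarwal and Du [AD26]. The hardness was improved to $8/17$ [FK26] and to about $0.4704$ [AL26]. Chen, Gao, Lin, Sun and Zhang [CGLSZ27] then characterized the optimal ratio as an infimum over "balanced tests".

### 1.1 Our Results

The following table summarizes our results. Its last three rows list infeasibility ratios for the approximation ratio $1/2-\varepsilon$.

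| Setting | Previous work | This paper |
|---|---|---|
| Optimal approximation ratio | $\beta=1$ [CGLSZ27] | every $\beta\ge1$ (Theorem 5.2) |
| Down-closed convex set | $O(1/\varepsilon)$ [FK25] | $\beta^*\in[1.5,1.52]$, optimal (Corollary 5.3) |
| Cardinality or knapsack | $O(1/\varepsilon)$ [FK25, LZ26] | $\beta^*$ |
| Matroid | $O(1/\varepsilon)$ [FK25] | $2$ |

**An explicit algorithm.** Theorem 4.1 gives a $(1/2-\varepsilon,1.52)$-bicriteria algorithm whose running time is polynomial in $n$ and $1/\varepsilon$. It finds a suitable $x\in\mathcal P$, and applies an exponential map to the small coordinates and a linear-fractional map to the large ones. This two-branch form is due to [AD26], who used it for $\beta=1$. Our main new ingredient is Lemma 4.2, which charges the interaction between small and large coordinates to the slack in a double greedy analysis.

**The optimal trade-off.** Theorem 5.2 gives matching algorithmic and inapproximability results for every $\beta\ge1$. It extends the characterization of [CGLSZ27], from which we take balanced tests and the ideas of scaling all tiny coordinates jointly and skipping an intermediate range. Their algorithm derives its search direction from finite linear programs. Ours tries all directions from a fixed family, and the analysis turns any instance on which it performs badly into a test.

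We end with two remarks. First, we have no closed form for $\chi$, and we leave open whether $\beta^*=3/2$. Second, the algorithm of Theorem 5.2 is polynomial only for constant $\varepsilon$.

## 2 Preliminaries

### 2.1 Notation and Known Results

Vector comparisons are coordinate-wise, $\odot$ is the coordinate-wise product, and $a\oplus y=a+y-a\odot y$. A $C^2$ function is *DR* if all its second partial derivatives are non-positive. The function $F$ is multilinear and DR. Hence, for $y\le y'$,
$$\langle\nabla F(y'),y'-y\rangle\le F(y')-F(y)\le\langle\nabla F(y),y'-y\rangle.\tag{1}$$

If $g$ is non-negative and submodular, and a random set $A$ contains each element with probability at most $p$, then $\mathbb E[g(A)]\ge(1-p)g(\varnothing)$ [BFNS14, Lemma 2.2]. Applying this to $F(\mathbf 1_A\oplus y)$ and to $F(\mathbf 1_{\mathcal N\setminus A}\odot y)$ gives, for $a,y\in[0,1]^{\mathcal N}$,
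$$F(a\oplus y)\ge(1-\max_ia_i)F(y),\qquad F(a\odot y)\ge(\min_ia_i)F(y).\tag{2}$$

To control sampling errors, we make the usual assumption that $\mathcal P$ contains all unit vectors. When competing with the best feasible set, one can delete the elements violating it. When $F$ can be evaluated directly, as in the presentation of [FK25], one can rescale the coordinates instead.

The last two rows of our table follow from two rounding results stated in [FK25, Section 2]. For a matroid, a point $y\in[0,1]^{\mathcal N}$ with $y/\beta$ in the matroid polytope can be rounded, without loss in expectation, to a set with infeasibility ratio $\lceil\beta\rceil$. For a knapsack, a fractional $(\alpha,\beta)$-bicriteria algorithm with constant $\alpha$ and $\beta\ge1$ yields an integral $(\alpha-\delta,\beta)$-bicriteria algorithm for every constant $\delta>0$.

### 2.2 Fields

A *field* is a map $x\mapsto g(x)\in\mathbb R^{\mathcal N}$ whose coordinates are signed combinations (sums or integrals) of values of $F$. The points and weights must depend only on $x$, be efficiently samplable, and have total absolute weight $\mathrm{poly}(n)$. Note that a partial derivative of $F$ is a difference of two values of $F$.

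For two expressions in $x,o\in\mathcal P$, we write $A\preceq B$ if there is a field $g$ such that
$$A\le B+\langle g(x),o-x\rangle\qquad\text{for all }x,o\in\mathcal P.$$
Thus, under $\preceq$ we may replace $o_i$ by $x_i$ whenever its coefficient does not depend on $o$.

The next lemma makes the linear term negligible. Its case $r=1$ is the reduction to online linear optimization used in [PA24, AL26, AD26].

**Lemma 2.1.** *Given a constant number of fields $g_1,\dots,g_r$ and $\delta>0$, one can compute in time $\mathrm{poly}(n,1/\delta)$ a set $X\subseteq\mathcal P$ that has the following property with high probability. For every $o\in\mathcal P$, some distribution on $X$ satisfies $\mathbb E\langle g_l(x),o-x\rangle\le\delta\cdot\mathrm{opt}$ for all $l\in[r]$.*

*Proof.* Let $M=\max\{f(\varnothing),\max_if(\{i\})\}$. Then $M\le\mathrm{opt}$ and $0\le f\le nM$. So a field has norm at most $\Lambda=\mathrm{poly}(n)M$, and sampling estimates it within $\ell_1$-error $\delta M/4$.

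The online Frank–Wolfe algorithm [HK12, Theorem 4.4] deterministically chooses $x_t\in\mathcal P$ using one linear optimization, and then receives an arbitrary vector $v_t$ of norm at most $\Lambda$. It guarantees $\sum_{t\le T}\langle v_t,o-x_t\rangle=O(\Lambda\sqrt n\,T^{3/4})$ for every $o\in\mathcal P$. Given a field $g$, let $v_t$ be the estimate of $g(x_t)$. After polynomially many rounds, for every $o$ some iterate obeys $\langle g(x_t),o-x_t\rangle\le\delta M/2$.

Run this procedure for $g=\sum_l\lambda_lg_l$, for every $\lambda$ in a grid of mesh $\delta/\mathrm{poly}(n)$ on the simplex. Let $X$ consist of all the iterates. For every $o$ and every $\lambda$ in the simplex, some $x\in X$ obeys $\sum_l\lambda_l\langle g_l(x),o-x\rangle\le\delta M$. The minimax theorem now gives the distribution. ∎

We also use the greedy lower bound, which plays a similar role in [AD26].

**Lemma 2.2.** *Let $T\subseteq\mathcal N$ and $Q(z)=F(y+a\odot z)$ for $z\in[0,1]^T$, where $T,y,a$ depend only on $x$, and $\mathbf 0\le y\le y+a\le\mathbf 1$. If $x_i\le\tau$ for all $i\in T$, then $(1-\tau)Q(\mathbf 0)\preceq Q(o_T)$.*

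*Proof.* Number $T$ by non-increasing $x_i$, and let $d_i=Q(\mathbf 1_{[i]})-Q(\mathbf 1_{[i-1]})$. Raising the coordinates from $0$ to $o_i$ one at a time shows that $Q(o_T)\ge Q(\mathbf 0)+\sum_io_id_i$. With $x_{|T|+1}=0$, we also have
$$\sum_ix_id_i=\sum_i(x_i-x_{i+1})\big(Q(\mathbf 1_{[i]})-Q(\mathbf 0)\big)\ge-\tau Q(\mathbf 0).\qquad∎$$

## 3 Warmup

We start with a weaker result, whose proof supplies two lemmata for Section 4. The argument adapts the coordinate-chain comparison of [AL26], which goes back to double greedy [BFNS15].

**Theorem 3.1.** *For every $\varepsilon>0$, there is a polynomial time $(1/2-\varepsilon,2)$-bicriteria algorithm.*

Suppose that a map $h\colon\mathcal P\to[0,1]^{\mathcal N}$ obeys $h(x)\le\beta x$ and $F(o)\preceq2F(h(x))$. Then the following is a $(1/2-O(\varepsilon),\beta)$-bicriteria algorithm.

> **Algorithm 1.** Apply Lemma 2.1, with $\delta=\varepsilon$, to the field witnessing $F(o)\preceq2F(h(x))$. Return the point $h(x)$, $x\in X$, of largest estimated value.

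For an element $j$, define
$$p_j=x_j+\tfrac12,\qquad\phi_j=\frac{x_j}{p_j},\qquad\sigma_j=\frac{(p_j-1)^2}{p_j}.$$
Direct calculation gives
$$x_j(1-\phi_j)=\tfrac12\phi_j,\qquad(1-x_j)\phi_j=\tfrac12(1-\phi_j)-\sigma_j,\qquad\sigma_j=\tfrac12+x_j-2\phi_j.\tag{3}$$

Let $L=\{1,\dots,m\}$ be a set of elements, numbered so that $\sigma_1\ge\dots\ge\sigma_m$. Let $G$ be obtained from $F$ by fixing the coordinates outside $L$ to values depending only on $x$. Arguments of $G$ are implicitly restricted to $L$.

For a vector $y$, let $y^j$ be $y$ with its first $j$ coordinates replaced by those of $\phi$. Put $a_j=\partial_jG(\mathbf 0^j)$ and $c_j=\partial_jG(\mathbf 1^j)$. By multilinearity,
$$\sum_j\phi_ja_j=G(\phi)-G(\mathbf 0),\qquad\sum_j(1-\phi_j)c_j=G(\mathbf 1)-G(\phi).\tag{4}$$

**Lemma 3.2.** *Let $\Psi=G(\phi)+\sum_j[o_j(1-\phi_j)a_j-(1-o_j)\phi_jc_j]$. Then*
$$G(o)\le\Psi\preceq2G(\phi)-\tfrac12G(\mathbf 0)-\tfrac12G(\mathbf 1)+\sum_j\sigma_jc_j.$$

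*Proof.* Telescoping gives
$$G(o)-G(\phi)=\sum_j[o_j(1-\phi_j)-(1-o_j)\phi_j]\,\partial_jG(o^j).$$
Since $c_j\le\partial_jG(o^j)\le a_j$, the first inequality follows. For the second, replace $o_j$ by $x_j$ in $\Psi$ and use (3) and (4). ∎

Let $b_k\in\{0,1\}^L$ be zero exactly in its first $k$ coordinates, and let $\Gamma_k=G(\mathbf 1)-\sum_{j\le k}c_j$. Fix some $\sigma_0\ge\sigma_1$, set $\sigma_{m+1}=0$, and let $\lambda_k=\sigma_k-\sigma_{k+1}\ge0$.

**Lemma 3.3.** *We have $\sum_{j=1}^m\sigma_jc_j=\sigma_0G(\mathbf 1)-\sum_{k=0}^m\lambda_k\Gamma_k$, and $\Gamma_k\ge G(b_k)\ge0$ for every $k$.*

*Proof.* The identity is summation by parts. Since $b_j\le\mathbf 1^j$, we have $G(\mathbf 1)-G(b_k)=\sum_{j\le k}\partial_jG(b_j)\ge\sum_{j\le k}c_j$. ∎

For $L=\mathcal N$ and $\sigma_0=1/2$, the two lemmata give $F(o)\preceq2F(\phi)$. Theorem 3.1 follows because $\phi\le2x$.

## 4 A $(1/2-\varepsilon,\,1.52)$-Bicriteria Algorithm

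**Theorem 4.1.** *For every $\varepsilon>0$, there is a $(1/2-\varepsilon,1.52)$-bicriteria algorithm for down-closed solvable convex sets that runs in time $\mathrm{poly}(n,1/\varepsilon)$.*

We use Algorithm 1 with the map
$$h(x)_i=\begin{cases}1-e^{-1.52x_i}&\text{if }x_i<0.17,\\ \phi_i&\text{if }x_i\ge0.17.\end{cases}$$
Both branches obey $h(x)\le1.52x$, so it remains to prove $F(o)\preceq2F(h(x))$. Let $T$ and $L$ be the sets of elements in the first and second branch, called *small* and *large*, respectively. Every large element has $p_j\in[2/3,3/2]$, so we may and do take $\sigma_0=1/6$.

### 4.1 Large Elements

The next lemma bounds a function $\hat G$ that may depend on $o$, using a field built only from $G$.

**Lemma 4.2.** *Let $\hat G$ be a multilinear DR function on $[0,1]^L$ such that $D=\hat G-G$ is non-increasing. Let $\theta\in[0,1]$, $w\in[0,2]$ and $\nu\ge0$ satisfy*
$$w\sigma_j\le\theta\phi_j\le w\sigma_j+\nu(1-\phi_j)\qquad\forall j\in L.\tag{5}$$
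*Then*
$$\begin{aligned}\hat G(o)\preceq{}&2G(\phi)+(\theta+\nu)D(\phi)-\tfrac12G(\mathbf 0)+(1-\theta)D(\mathbf 0)\\&-\tfrac13G(\mathbf 1)-\big(\nu+\tfrac w6\big)D(\mathbf 1)+\sum_{k=0}^m\lambda_k\big[wD(b_k)-G(b_k)\big].\end{aligned}$$

*Proof.* Let $\hat s_j=\partial_j\hat G(o^j)$ and $\hat c_j=\partial_j\hat G(\mathbf 1^j)$. Then $\hat c_j\le\hat s_j\le a_j$ and $\hat c_j\le c_j$. Telescoping $\hat G$ as in Lemma 3.2 yields
$$\hat G(o)\le\Psi+D(\phi)+\sum_j(1-o_j)\phi_j(c_j-\hat s_j).$$
We also have $\hat G(o)=G(o)+D(o)\le\Psi+D(\mathbf 0)$. Combining these bounds with weights $\theta$ and $1-\theta$ gives
$$\hat G(o)\le\Psi+\theta D(\phi)+(1-\theta)D(\mathbf 0)+\sum_j(1-o_j)\,\theta\phi_j\,(c_j-\hat s_j).\tag{6}$$

Write $\theta\phi_j=r_j+w\sigma_j$, where $0\le r_j\le\nu(1-\phi_j)$ by (5). The terms $r_j$ contribute to the last sum at most
$$\nu\sum_j(1-\phi_j)(c_j-\hat c_j)=\nu\,[D(\phi)-D(\mathbf 1)].\tag{7}$$
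The terms $w\sigma_j$ contribute $w\sum_k\lambda_kZ_k$, where $Z_k=\sum_{j\le k}(1-o_j)(c_j-\hat s_j)$.

To bound $Z_k$, let $y$ agree with $o$ in the first $k$ coordinates and equal $1$ elsewhere. Raise these $k$ coordinates to $1$ in order. The point reached at step $j$ dominates $o^j$, so $\hat G(\mathbf 1)-\hat G(y)\le\sum_{j\le k}(1-o_j)\hat s_j$. Since $y\ge b_k$, it follows that
$$Z_k\le G(y)-G(\mathbf 1)+\sum_{j\le k}(1-o_j)c_j+D(b_k)-D(\mathbf 1).$$

Now apply Lemma 3.2 to the first $k$ coordinates of $G$, with the others fixed to $1$. This leaves $c_1,\dots,c_k$ unchanged, so by (4),
$$G(y)\preceq\tfrac32G(\mathbf 1)-\tfrac12G(b_k)+\sum_{j\le k}[\sigma_j-2(1-\phi_j)]c_j.$$
By (3), $\sigma_j-2(1-\phi_j)+(1-x_j)=-1/2$. Therefore
$$Z_k\preceq\tfrac12[\Gamma_k-G(b_k)]+D(b_k)-D(\mathbf 1).\tag{8}$$

Lemmata 3.2 and 3.3 give $\Psi\preceq2G(\phi)-\frac12G(\mathbf 0)-\frac13G(\mathbf 1)-\sum_k\lambda_k\Gamma_k$. Substitute this, (7) and (8) into (6). The lemma follows because $\sum_k\lambda_k=1/6$, and because $w\le2$ and Lemma 3.3 imply $-\Gamma_k+\frac w2[\Gamma_k-G(b_k)]\le-G(b_k)$. ∎

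### 4.2 Small Elements

The small coordinates grow along a path indexed by $t\in[0,1]$. Define the following functions of $t$:
$$\begin{aligned}w&=2t-0.64t^2+0.19t^3-0.03t^4,\\ \theta&=1-\tfrac12(1-t)w'=1.64t-0.925t^2+0.345t^3-0.06t^4,\\ \nu&=2tw'-\theta=2.36t-1.635t^2+0.795t^3-0.18t^4,\\ \kappa&=\nu+w/6,\qquad\pi=1+\kappa-(\kappa-\tfrac13)_+/0.83.\end{aligned}$$
All the coefficients are exact, and $w(1)=1.52$.

**Observation 4.3.** *For every $t\in[0,1]$, the values $\theta,w,\nu$ satisfy the hypotheses of Lemma 4.2. Moreover, $\pi\ge0$ and $\int_0^1\pi e^{-0.17w}\,dt\ge1$.*

*Proof.* We have $w'>0$ and $\nu'\ge2.36-3.27t+1.665t^2>0$. Thus $w$, $\nu$ and $\kappa$ increase from $0$, and $\theta\le1$.

The polynomial $(\theta-0.65w)/t=0.34-0.509t+0.2215t^2-0.0405t^3$ decreases on $[0,1]$ to the value $0.012$. Also, $\sigma_j/\phi_j=(x_j-\frac12)^2/x_j\le0.65$ for $x_j\in[0.17,1]$. This proves $\theta\ge0$ and the left inequality of (5).

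With $d=p_j-1$, the right inequality of (5) is equivalent to $wd^2-\theta d+(tw'-\theta)\ge0$. So it suffices to show $4w(tw'-\theta)\ge\theta^2$. For $s=t-\frac12$, the difference of the two sides equals $t^2$ times
$$0.0163046875-0.073375s+0.3643875s^2-0.3286s^3+0.072675s^4-0.0204s^5+0.0036s^6.$$
For $|s|\le\frac12$, this is at least $0.016-0.074|s|+0.2s^2>0$.

Next, write $\pi=A-(\frac13-\kappa)_+/0.83$, where $A=\frac43-\frac{17}{83}(\kappa-\frac13)$. Since $\kappa\le1.6$, we have $\pi=\min\{1+\kappa,A\}>0$. Both $A$ and $e^{-0.17w}$ are decreasing, and integration gives $\int w<0.83$ and $\int\kappa<0.936$. By the inequalities of Chebyshev and Jensen,
$$\int Ae^{-0.17w}\ge\Big(\int A\Big)e^{-0.17\int w}>1.209\cdot0.868>1.049.$$
Finally, $\nu/t$ and $w/t$ are decreasing, so $\kappa\ge\kappa(1)t\ge1.59t$. Hence $\int(\frac13-\kappa)_+/0.83\le1/(18\cdot1.59\cdot0.83)<0.043$. ∎

**Lemma 4.4.** $F(o)\preceq2F(h(x))$.

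*Proof.* Let $\psi_t=(1-e^{-w(t)x_i})_{i\in T}$. For $y\in[0,1]^L$, define
$$G_t(y)=F(\psi_t,y),\qquad\hat G_t(y)=F(\psi_t\oplus o_T,y),\qquad\Delta_t(y)=\sum_{i\in T}x_i(1-\psi_{t,i})\,\partial_iF(\psi_t,y).$$
The function $D_t=\hat G_t-G_t$ is non-increasing because $F$ is DR. For $y$ independent of $o$, we have
$$\tfrac{d}{dt}G_t(y)=w'\Delta_t(y),\qquad D_t(y)\preceq\Delta_t(y),\qquad w\Delta_t(y)\le G_t(y).$$
The first relation is the chain rule, and the second follows from (1). For the third, note that $wx_i(1-\psi_{t,i})\le\psi_{t,i}$. Lower each small coordinate by $wx_i(1-\psi_{t,i})$, and use (1) and $F\ge0$.

Let $E_t=G_t(\mathbf 1)$ and $V_t=\hat G_t(\mathbf 1)$. Apply Lemma 4.2 and the three relations. Since $\theta+\nu=2tw'$ and $1-\theta=\frac12(1-t)w'$, we get
$$\hat G_t(o)\preceq\frac d{dt}\Big[2t\,G_t(\phi)+\frac{1-t}2G_t(\mathbf 0)\Big]-\frac13E_t-\kappa(V_t-E_t).$$
The DR property gives $F(o)=\hat G_0(o)\le\hat G_t(o)+V_0-V_t$. Integrating over $t$ and dropping the term $-\frac12F(\mathbf 0)$, we obtain
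$$F(o)\preceq2F(h(x))+V_0-\int_0^1\big[(1+\kappa)V_t-(\kappa-\tfrac13)E_t\big]dt.$$

Lemma 2.2 gives $0.83E_t\preceq V_t$, and $E_t\ge0$. Hence $F(o)\preceq2F(h(x))+V_0-\int_0^1\pi V_t\,dt$. By (2), $V_t\ge e^{-0.17w}V_0$, so Observation 4.3 shows that the last integral is at least $V_0$. ∎

The field produced by this proof is explicit. It is the integral over $t$ of the coefficients in which $o_i$ was replaced by $x_i$. Theorem 4.1 follows.

## 5 The Optimal Trade-off

Fix a rational vector $q\in(0,1)^k$. Write points of $[0,1]^{2k}$ as $y=(u,v)$, and let $y^*=(\mathbf 1,\mathbf 0)$. Points of the form $(s,s)$ are *diagonal*. The *imbalances* of a function $J$ are the quantities $(1-q_i)\partial_{u_i}J-q_i\partial_{v_i}J$ for $i\in[k]$.

**Definition 5.1** (after [CGLSZ27]). A *test* consists of $k$, $q$ and a non-negative $C^2$ DR function $J$ on $[0,1]^{2k}$, such that $J(y^*)>0$ and all imbalances vanish on the diagonal. Let
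$$\chi(\beta)=\inf_{\text{tests}}\ \frac{\max\{J(s,s)\mid s\in[0,1]^k,\ s\le\beta q\}}{J(y^*)}.$$

**Theorem 5.2.** *For all constants $\beta\ge1$ and $\varepsilon>0$, there is a polynomial time $(\chi(\beta)-\varepsilon,\beta)$-bicriteria algorithm for down-closed solvable convex sets. No algorithm making $2^{o(n)}$ value queries is $(\chi(\beta)+\varepsilon,\beta)$-bicriteria, even for partition matroid polytopes.*

**Corollary 5.3.** *There is a constant $\beta^*\in[1.5,1.52]$ such that polynomial time $(1/2-\varepsilon,\beta)$-bicriteria algorithms exist for all constants $\varepsilon>0$ if and only if $\beta\ge\beta^*$.*

Section 5.1 develops two tools for constructing tests. Section 5.2 presents the algorithm, and Section 5.3 proves the hardness and the corollary.

### 5.1 Additional Preliminaries

Let $\Pi(u,v)=(s,s)$, where $s_i=q_iu_i+(1-q_i)v_i$. Let $\bar y=\frac1k\sum_is_i$, and let $c>0$ be the smallest coefficient of this linear function of $y$. For a function $U(y,w)$ with an additional scalar variable, put $\bar U(y,w)=U(\Pi y,w)$. If $U$ is DR, then so is $\bar U$. On the diagonal, the $y$-derivatives of $U-\bar U$ equal the imbalances up to sign.

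The first tool is the smoothing of Vondrák [V13], in a form that tolerates small imbalances. The variable $w$ may be absent.

**Lemma 5.4.** *For all $q$ and $C,\xi>0$, there are $\delta>0$ and a smooth function $\zeta(y)\in[0,1]$, vanishing when $\|y-\Pi y\|\le\delta$, with the following property. Suppose that all second partial derivatives of $U(y,w)$ lie in $[-C,0]$, and that its imbalances on the diagonal have absolute value at most $\delta$. Let $U_*=\zeta U+(1-\zeta)\bar U$. Then $U_*-U$ and its first partial derivatives have absolute value at most $\xi$, and all second partial derivatives of $U_*$ are at most $\xi$.*

*Proof.* Let $d=\|y-\Pi y\|$ and $E=U-\bar U$. On the diagonal, $E=0$ and $\|\nabla E\|_\infty\le\delta$. Hence $\nabla E=O(\delta+d)$ and $E=O(\delta d+d^2)$, with constants depending only on $q$ and $C$.

Fix a smooth $H\colon\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$. For large $K$, set $\delta=e^{-2K}$ and $\zeta=H(K^{-1}\ln d)$. The derivatives of $\zeta$ vanish unless $\delta\le d\le e^{-K}$. In this range, $\nabla\zeta=O(1/(Kd))$ and $\nabla^2\zeta=O(1/(Kd^2))$. Therefore
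$$\nabla^2U_*=\zeta\nabla^2U+(1-\zeta)\nabla^2\bar U+O(1/K).$$
Moreover, $U_*-U=-(1-\zeta)E$ and its gradient are $O(e^{-K})$. A large enough $K$ proves the lemma. ∎

The second tool handles tiny coordinates. In its application, $w$ scales the tiny coordinates of $x$, and $V$ differs from $U$ by adding the tiny part of the optimum. From now on, the constant in $O(\varepsilon)$ depends only on $\beta$.

**Lemma 5.5.** *Fix $\beta\ge1$, $q$ and $\varepsilon,\eta\in(0,\frac12]$. There is $W\ge\max\{2,\beta\}$ such that, for every $C$, some $\delta>0$ has the following property. Let $U,V$ be smooth non-negative DR functions on $[0,1]^{2k}\times[0,3W]$ with $D=V-U$ non-increasing. Suppose that:*

- *(a) $\partial_wU\ge-\varepsilon$, and all second partial derivatives of $U$ are at least $-C$;*
- *(b) $-\varepsilon\le D\le1$, $|\partial_{y_j}D|\le2/\eta$ for all $j$, and $|w\,\partial_wD|\le2/\eta$;*
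- *(c) for diagonal $y$, the imbalances of $U$ have absolute value at most $\delta$, and $D\le\partial_wU+\varepsilon$.*

*Then $\chi(\beta)\,V(y^*,0)\le\max\{U((s,s),w)\mid s\le\beta q,\ w\le\beta\}+O(\varepsilon)$.*

*Proof.* We construct a test with one additional pair of variables.

Add $6\varepsilon w$ to $U$ and $6\varepsilon w+2\varepsilon$ to $V$. This affects the conclusion by $O(\varepsilon)$. Now $\partial_wU\ge5\varepsilon$ and $\varepsilon\le D\le2$, and on the diagonal $D\le\partial_wU-3\varepsilon$.

Take $U_*$ and $\delta$ from Lemma 5.4, for a value $\xi\le\varepsilon$ chosen below. Since $\zeta$ does not depend on $w$, the function $U_*$ is increasing and concave in $w$. Let $D_*=V-U_*\in[0,3]$.

*Step 1: extension to all $w\ge0$.* Fix a smooth non-increasing $S_0$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Let $S(w)=S_0(w/W)$, and let $A=S\cdot D_*$, extended by zero. Let $\rho$ be smooth, concave and non-decreasing, equal to the identity on $[0,2W]$ and constant on $[3W,\infty)$. For $z\in[0,1]$ and $w\ge0$, define
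$$J_0=U_*(y,\rho(w))+zA(y,w),\qquad R=(3-\bar y-\bar y^2)\big(1+W-We^{-(w+z)/W}\big).$$

For $w\le W$, we have $J_0=(1-zS)U_*+zSV$. The derivatives $S'=O(1/W)$ and $S''=O(1/W^2)$ vanish outside $[W/2,W]$. Together with (b), this gives the following upper bounds on second partial derivatives for $w\le3W$. The hidden constants are absolute.

| Variables | $J_0$ | $R$ |
|---|---|---|
| $y_j,y_l$ | $\xi$ | $-2c^2$ |
| $y_j,z$ | $\xi$ | $-ce^{-4}$ |
| $y_j,w$ | $\xi+O(1/(\eta W))$ | $-ce^{-4}$ |
| $z,z$ or $z,w$ | $\xi$ | $-e^{-4}/W$ |
| $w,w$ | $O(\xi+1/(\eta W^2))$ | $-e^{-4}/W$ |

Here the third row accounts for the term $zS'\partial_{y_j}D_*$, the fourth uses $S'D_*\le0$, and the fifth accounts for $2zS'\partial_wD_*+zS''D_*$. For $w\ge3W$, the function $J_0$ depends only on $y$, the function $R$ is DR, and the first row remains valid.

Choose $W$ large and then $\xi$ small, so that in every row the first bound plus $\varepsilon$ times the second is negative. The choice of $W$ does not depend on $C$. Then $J_0+\varepsilon R$ is DR, and its second partial derivatives are strictly negative for $w\le3W$.

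*Step 2: making small values of $z$ act like $w$.* Let
$$M(y,z,w)=\partial_w\big[\bar U(y,\rho(w+z))\big].$$
This function is non-negative and non-increasing, and it vanishes for $w\ge3W$. Fix a smooth convex $\ell$ with $\ell(a)=\max\{a,0\}$ for $|a|\ge\varepsilon$. Define $K=M+\ell(A-M)$ for $w\le W+1$, and $K=M$ for $w\ge W$. The two definitions agree on the overlap, where $A=0$ and $M\ge5\varepsilon$. We have $K\ge A$, and the first partial derivatives of both $A$ and $K$ are at most $\xi$.

For a small $z_0>0$, let
$$J=J_0+\varepsilon R+\int_0^zS_0(z'/z_0)\,[K(y,z',w)-A(y,w)]\,dz'.$$
Then $\partial_z(J-\varepsilon R)$ is a convex combination of $A$ and $K$, in which the weight of $K$ is non-increasing in $z$. Its partial derivatives are therefore at most $\xi$, as in the table. The second partial derivatives not involving $z$ change only for $w\le3W$, and the change tends uniformly to zero with $z_0$. Hence $J$ is DR for small $z_0$. It is also non-negative, and $J(y^*,1,0)\ge V(y^*,0)$.

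For diagonal $y$, $z=0$ and $w\le W+1$, we have $A\le M-3\varepsilon$. By compactness, if $z_0$ is small, then $K=M$ whenever $z\le z_0$ and $y$ is near the diagonal. Thus, for $y$ near the diagonal,
$$J=\bar U(y,\rho(w+z))+\varepsilon R\qquad\text{if }z<z_0/2\text{ or }w>3W.\tag{9}$$

*Step 3: the test.* For a small rational $q_0$, substitute $z=u_0$ and $w=(1-q_0)v_0/q_0$. Then $w+z=s_0/q_0$, where $s_0=q_0u_0+(1-q_0)v_0$. If $q_0$ is small enough, every point with $u_0=v_0$ satisfies one of the two conditions in (9). So near each diagonal point, $J$ depends only on $s_0,\dots,s_k$, and its imbalances vanish. Hence $J$ is a test.

At a diagonal point with $s_0\le\beta q_0$, we have $w+z\le\beta$. There, (9) gives $J\le U((s,s),w+z)+3\varepsilon(1+\beta)$, which proves the lemma. ∎

### 5.2 Bicriteria Algorithm

Assume that $N=1/\varepsilon$ is an integer and $N\ge10$. Let $q_i=(1-\varepsilon)^i$ for $i\ge0$. For each $k\ge1$, choose the following constants in order:

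1. $\eta=\varepsilon q_k$, and $W$ from Lemma 5.5 for the vector $(q_1,\dots,q_k)$;
2. $B=1/q_k+4W$ and $C=4B/\eta^3$, and then $\delta$ from Lemma 5.5;
3. an integer $k'>k$ such that $\tau=q_{k'}\le\varepsilon/(2B)$.

Given $x\in\mathcal P$, an element $a$ is in *class* $i\in[k]$ if $q_i<x_a\le q_{i-1}$. It is *tiny* if $x_a\le\tau$, and *skipped* if it is neither in a class nor tiny. We use the $N$ scales $k_1=1$ and $k_{r+1}=(k_r)'$. For every $x$, the skipped sets of these scales are disjoint.

> **Algorithm 2.**
> 1. Apply Lemma 2.1, with a small enough constant accuracy $\delta'$, to the fields (i)–(iii) below and their negations, for all $N$ scales together.
> 2. For every $x\in X$ and every scale, enumerate all $s\in[0,1]^k$ and $w\in[0,\beta]$ with $s\le\beta q$ whose entries are multiples of $\varepsilon\eta$. Form the candidate that equals $s_i$ on class $i$, $wx_a$ on each tiny element $a$, and $0$ on skipped elements.
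> 3. Return the candidate of largest estimated value.

Every candidate is at most $\beta x$, so the infeasibility ratio is $\beta$. There are constantly many fields, so the running time is polynomial.

**The fields.** Let $o$ be optimal, and normalize $F(o)=1$. Fix a scale, and let $T$ be the set of tiny elements. For $y=(u,v)$ and $w\in[0,4W]$, define a point $Y=Y(x,y,w)$ by
$$Y_a=\begin{cases}o'_au_i+(1-o'_a)v_i&\text{if }a\text{ is in class }i,\text{ where }o'_a=o_aq_i/x_a,\\ wx_a&\text{if }a\in T,\\ 0&\text{if }a\text{ is skipped.}\end{cases}$$
For diagonal $y$, this point does not depend on $o$.

For $w\le3W$ and independent uniform $\alpha,\gamma\in[0,1]$, let
$$\tilde y=(1-3\eta)y+\eta(1+\alpha)\mathbf 1,\qquad\tilde w=(1-\eta\gamma)(w+\eta),\qquad\tilde Y=Y(x,\tilde y,\tilde w).$$
Fix a sufficiently fine net, of constant size, of the pairs $(y,w)$ with $y$ diagonal and $w\le3W$. We use the following fields, whose unspecified coordinates are zero.

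- (i) For each net point and class $i$, the field equal to $\frac{q_i}{x_a}\mathbb E_{\alpha,\gamma}[\partial_aF(\tilde Y)]$ on class $i$.
- (ii) For each net point, the field equal to $\mathbb E_{\alpha,\gamma}[\partial_aF(\tilde Y)]$ on $T$.
- (iii) The field of Lemma 2.2 for $Q(z)=F(Y(x,\mathbf 1,4W)+(1-\varepsilon)z)$, where $z\in[0,1]^T$.

The points in (iii) lie in the cube because $4W\tau\le\varepsilon/2$.

**Analysis.** By Lemma 2.1, with high probability there is a single distribution on $X$ with $|\mathbb E_x\langle g(x),o-x\rangle|\le\delta'$ for all these fields, at all scales.

Let $o^-$ be $o$ with its skipped coordinates set to zero. Since the skipped sets are disjoint, the DR property shows that the losses $F(o)-F(o^-)$ of the $N$ scales add up to at most $1$. Fix a scale with $\mathbb E_xF(o^-)\ge1-\varepsilon$, and define
$$U_0(y,w)=\mathbb E_xF(Y),\qquad V_0(y,w)=\mathbb E_xF(Y+(1-\varepsilon)o_T),$$
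$$U(y,w)=\mathbb E_{\alpha,\gamma}U_0(\tilde y,\tilde w),\qquad V(y,w)=\mathbb E_{\alpha,\gamma}V_0(\tilde y,\tilde w).$$
All the maps involved are affine with non-negative coefficients. Hence these four functions are non-negative DR polynomials, and $D_0=V_0-U_0$ and $D=V-U$ are non-increasing.

**Lemma 5.6.** *The functions $U$ and $V$ satisfy conditions (a)–(c) of Lemma 5.5.*

*Proof.* Since $Y\le Bx$, we have $Y/B\in\mathcal P$, and (2) gives $U_0\le B$. The formula for $U_0$ stays non-negative and concave in $w$ up to $w=1/\tau$. Therefore $\partial_wU_0\ge-B/(1/\tau-4W)\ge-\varepsilon$ for $w\le4W$, and so $\partial_wU\ge-\varepsilon$.

Next, $D_0\le D_0(\mathbf 0,0)\le1$ because $(1-\varepsilon)o_T\in\mathcal P$. Field (iii) gives $D_0\ge D_0(\mathbf 1,4W)\ge-\tau B-\delta'\ge-\varepsilon$.

Let $H$ be any smooth non-increasing function whose values at the points $(\tilde y,\tilde w)$ lie in an interval of length $l$. Integrating $dH/d\alpha$ and $dH/d\gamma$ shows that
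$$\mathbb E|\partial_{y_j}H(\tilde y,\tilde w)|\le\frac l\eta,\qquad\mathbb E|\partial_wH(\tilde y,\tilde w)|\le\frac l{\eta(w+\eta)}.$$
Taking $H=D_0$ proves (b). The points $(\tilde y,\tilde w)$ are at distance at least $\eta/2$ from the boundary of the domain of $U_0$. By concavity, the first partial derivatives of $U_0$ there have absolute value at most $2B/\eta$. Taking $H$ to be these derivatives completes the proof of (a).

At a net point, the $i$-th imbalance of $U$ is
$$(1-3\eta)\,\mathbb E\sum_{a\text{ in class }i}(o'_a-q_i)\,\partial_aF(\tilde Y).$$
Since $o'_a-q_i=\frac{q_i}{x_a}(o_a-x_a)$, field (i) bounds its absolute value by $\delta'$. At the same point, (1) and field (ii) give
$$D\le(1-\varepsilon)\,\mathbb E[\partial_wU_0(\tilde y,\tilde w)]+\delta'\le\partial_wU+\varepsilon^2+\delta'.$$
The last step uses $\partial_wU=\mathbb E[(1-\eta\gamma)\partial_wU_0(\tilde y,\tilde w)]$, $\eta\le\varepsilon$ and $\partial_wU_0\ge-\varepsilon$.

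By the derivative bounds above, the imbalances and $D-\partial_wU$ are Lipschitz with constants independent of the instance. So (c) holds when the net is fine enough and $\delta'$ is small enough. ∎

Let $\mathrm{ALG}\le\beta$ be the largest value of a candidate.

**Lemma 5.7.** *We have $V(y^*,0)\ge1-7\varepsilon$. If $s\le\beta q$ and $w\le\beta$, then $U((s,s),w)\le\mathrm{ALG}/(1-4\varepsilon)$.*

*Proof.* Each point averaged in $V(y^*,0)$ has coordinates $\lambda_ao^-_a+b_a$, where $\lambda_a\ge1-4\varepsilon$, $0\le b_a\le2\varepsilon$ and $\lambda_a+b_a\le1$. Such a point equals $b\oplus(\frac{\lambda}{\mathbf 1-b}\odot o^-)$. By (2), its value is at least $(1-6\varepsilon)F(o^-)$, which proves the first claim.

For the second claim, write $\tilde y=(\tilde s,\tilde s)$. Then $\tilde s\le(\beta+2\varepsilon)q$ and $\tilde w\le\beta+2\varepsilon$, and all these entries are at least $\eta/2$. Multiply them by $1-2\varepsilon$ and round down to multiples of $\varepsilon\eta$. The result defines a candidate lying between $(1-4\varepsilon)\tilde Y$ and $\tilde Y$. Now apply (2). ∎

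Lemmata 5.5–5.7 give $\mathrm{ALG}\ge\chi(\beta)-O(\varepsilon)$. Estimation errors cost another $O(\varepsilon)$, so rescaling $\varepsilon$ proves the first part of Theorem 5.2.

### 5.3 Inapproximability Results

The second part of Theorem 5.2 uses the hidden partition argument of [V13, CGLSZ27].

**Lemma 5.8.** *If an $(\alpha,\beta)$-bicriteria algorithm for partition matroid polytopes makes $2^{o(n)}$ queries, then $\alpha\le\chi(\beta)$.*

*Proof.* Fix a test $J$ and $\varepsilon>0$. Apply Lemma 5.4 with $\xi=\varepsilon c^2$, and add $\varepsilon(1-\bar y^2)$. The result is a non-negative DR function $J_*$ with $|J_*-J|\le2\varepsilon$. It obeys $J_*(y)=J_*(\Pi y)$ whenever $\|y-\Pi y\|\le\delta$.

Take $k$ blocks of $m$ elements each, where every $q_im$ is an integer. Give block $i$ capacity $q_im$, and mark $q_im$ of its elements uniformly at random. For a set $A$, let $u_i$ and $v_i$ be the fractions of the marked and unmarked elements of block $i$ that lie in $A$. Define $f(A)=J_*(u,v)$ and $f_0(A)=J_*(\Pi(u,v))$.

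Both functions are non-negative and submodular, and $f_0$ does not depend on the marks. The marked set is feasible and has $f$-value $J_*(y^*)$. By the hypergeometric tail bound, every fixed set obeys $f(A)=f_0(A)$ with probability $1-e^{-\Omega(m)}$.

Run the algorithm on $f_0$, and treat a set sampled from its output as one more query. By a union bound, the run on $f$ with the same random bits is identical with probability $1-o(1)$. With probability $1-o(1)$, the sampled set also contains at most a $\beta q_i+o(1)$ fraction of each block $i$. Hence
$$\alpha\,J_*(y^*)\le\max_{s\le\beta q}J_*(s,s)+o(1).$$
Letting $m\to\infty$ and then $\varepsilon\to0$ proves the lemma. ∎

The last ingredient is a reweighting of the instance of [FK26]. Its three components also appear in [AD26, Theorem 3.4].

**Observation 5.9.** *We have $\chi(\beta)\le1/2$ for all $\beta\ge1$, and $\chi(\beta)<1/2$ for $\beta<3/2$.*

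*Proof.* Let $q=(\eta,1-\eta,\frac12)$. Each of the functions
$$J_1=u_1(1-v_2)+\tfrac{1-\eta}\eta v_1(1-u_2),\quad J_2=((1-\eta)u_2+\eta v_2)(1-u_3v_3),\quad J_3=u_3+v_3-2u_3v_3$$
is a test, and $J_3$ proves the first claim.

For $\beta<3/2$, take $J=J_1+\frac{4\beta}3J_2+CJ_3$. If $s\le\beta q$ and $d=|s_3-\frac12|$, then
$$J(s,s)\le\beta(1-s_2)+\tfrac{4\beta}3s_2(\tfrac34+d)+C(\tfrac12-2d^2)\le\beta+\tfrac C2+\tfrac1{2C}.$$
For small $\eta$ and large $C$, this is less than $\frac12J(y^*)=\frac12+\frac{2\beta}3(1-\eta)+\frac C2$. ∎

*Proof of Corollary 5.3.* The function $\chi$ is non-decreasing. Tests are non-negative and concave along rays from the origin, so $\chi(\beta)/\beta$ is non-increasing. Thus $\chi$ is continuous. Theorem 4.1, Lemma 5.8 and Observation 5.9 give $\chi(1.52)=1/2$. Hence $\beta^*=\min\{\beta\ge1\mid\chi(\beta)=1/2\}$ exists, and it lies in $[1.5,1.52]$ by Observation 5.9. The corollary now follows from Theorem 5.2. ∎

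## References

- [AD26] V. Aggarwal and D. Du. A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072.
- [AL26] V. Aggarwal and Y. Lu. Geometry-dependent online and offline approximation for non-monotone DR-submodular maximization. arXiv:2610.00545.
- [BF24] N. Buchbinder and M. Feldman. Constrained submodular maximization via new bounds for DR-submodular functions. STOC 2024.
- [BFNS14] N. Buchbinder, M. Feldman, J. Naor and R. Schwartz. Submodular maximization with cardinality constraints. SODA 2014.
- [BFNS15] N. Buchbinder, M. Feldman, J. Naor and R. Schwartz. A tight linear time (1/2)-approximation for unconstrained submodular maximization. SIAM J. Comput., 2015.
- [CGLSZ27] S. Chen, Y. Gao, K. Lin, X. Sun and J. Zhang. The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. arXiv:2612.50790.
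- [C23] V. G. Crawford. Scalable bicriteria algorithms for non-monotone submodular cover. AISTATS 2023.
- [FMV11] U. Feige, V. Mirrokni and J. Vondrák. Maximizing non-monotone submodular functions. SIAM J. Comput., 2011.
- [FK25] M. Feldman and A. Kuhnle. Bicriteria submodular maximization. arXiv:2507.10248.
- [FK26] M. Feldman and A. Kuhnle. Stronger hardness for submodular maximization subject to a matroid constraint. arXiv:2610.07387.
- [HK12] E. Hazan and S. Kale. Projection-free online learning. ICML 2012.
- [LZ26] Z. Liu and Z. Zhang. Linear-query deterministic approximation for non-monotone submodular maximization under a knapsack constraint. arXiv:2609.25679.
- [PA24] M. Pedramfar and V. Aggarwal. From linear to linearizable optimization. NeurIPS 2024.
- [V13] J. Vondrák. Symmetry and approximability of submodular maximization problems. SIAM J. Comput., 2013.
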